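\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathrm{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}}

\begin{document}
\title{Relay Memory for Noise-Free Half-Duplex Line Networks with Two Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider noise-free half-duplex line networks with a common alphabet in which the first node and the first relay are sources. Each relay has $K$ states, not counting a clock and its own message. For every fixed point on the dominant boundary of the capacity region, we determine how fast the rate loss vanishes as $K$ grows. With a single relay, the loss is zero at the largest sum rate once the relay can store one symbol. It is asymptotic to $\kappa/\ln^2K$ when the relay has no message, and it is $K^{-\theta+o(1)}$ in between. Both $\kappa$ and $\theta$ are explicit. With any fixed number of two or more relays, the loss is of order $1/\ln^2K$ at every point.
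\end{abstract}

\section{Introduction}
A half-duplex relay cannot listen while it transmits, but it can convey information by choosing when to do which. Kramer~\cite{kra} observed that this improves on fixed schedules. Lutz, Hausl and K\"otter~\cite{lhk} developed timing codes which achieve the capacity of noise-free cascades with one source. Lutz, Kramer and Hausl~\cite{lkh} then found the capacity region when the first relay is a second source. In these schemes the relays store whole blocks, so their memory grows without bound as the rates approach capacity.

Since there is no noise to average out, it is not clear that this memory is needed. Kschischang and Lutz~\cite{kl} showed that relays which store one symbol achieve the capacity of the infinitely long cascade, though their scheme falls short on finite cascades. For finite cascades with one source, the codes of~\cite{lhk} and Stirling's formula bound the loss with $K$ states by $O(\ln\ln K/\ln K)$. Limited relay resources have also been studied for noisy full-duplex lines~\cite{pfs,nft,vtf}, where the loss is caused by the noise. We know of no converse for the noise-free half-duplex model that accounts for memory.

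In this paper, we ask how much memory the capacity region of~\cite{lkh} requires, and whether a relay with its own traffic needs more of it or less. For a single relay, the answer is that it needs exponentially less. A loss of $\epsilon$ requires $\Theta(\epsilon^{-1/2})$ bits of memory if the relay only forwards, and $O(\log(1/\epsilon))$ bits if it has a fixed positive rate of its own. We find the leading constants in both cases.

The reason is that a timing code makes the relay's backlog a random walk. At capacity the walk has no drift, and keeping it within the available memory costs rate. If the relay is a source, the walk drifts downwards, and the relay sends its own data whenever the backlog runs out. Only rare overflows then cause a loss. In the second part of the paper, we show that this advantage disappears as soon as one further relay is appended.

Several of our tools are borrowed. Inverse-square laws for confined walks are familiar from DC-free codes~\cite{chien} and from fronts with a cutoff~\cite{bd}, and overflow exponents from variable-length coding~\cite{jel}. Our codes adapt interval homophonic coding~\cite{hh}, the approximate eigenvectors of constrained coding~\cite{ach}, and the integer registers of asymmetric numeral systems~\cite{duda}.

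\section{Network Model}
The nodes are $0,\dots,m$ with $m\ge2$. Node $m$ is the sink and nodes $1,\dots,m-1$ are relays. All nodes use the alphabet $\set X=\set Q\cup\{\N\}$, where $|\set Q|=q\ge1$ and $\N$ is the idle symbol. We put $X_m=\N$. Node $j\ge1$ receives
\[
Y_j=\begin{cases}X_{j-1},&X_j=\N\\ X_j,&X_j\in\set Q.\end{cases}
\]
Nodes $0$ and $1$ have independent uniform messages $W_0,W_1$ of rates $R_0,R_1$ for the sink. Rates are in nats, and we abbreviate $L=\ln(q+1)$ and $b=\ln K$.

Node $0$ sends a function of $W_0$. Relay $j$ has a state $S_{jt}\in\{1,\dots,K\}$ with a fixed initial value, and in slot $t$
\[
X_{jt}=f_{jt}(S_{j,t-1}),\qquad S_{jt}=\psi_{jt}(S_{j,t-1},Y_{jt}).
\]
The functions of relay $1$ may also depend on $W_1$. The sink is unrestricted. Let $\set C_K$ be the closure of the set of rate pairs achievable with vanishing average error probability. It is convex by time-sharing.

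Without a memory limit, the capacity region $\set C$ is the union over all input distributions of the sets
\begin{equation}
R_0\le H(Y_1|X_1),\quad R_0+R_1\le\min_{2\le j\le m}H(Y_j|X_j),
\label{region}
\end{equation}
see~\cite[Th.~1]{lkh}. Its \emph{dominant boundary} is the set of its componentwise maximal points. For such a point $R$, the \emph{loss} is
\[
\Delta_K(R)=\min_{R'\in\set C_K}\|R-R'\|_\infty .
\]
Throughout, implied constants may depend on $q$, $m$ and $R$.

We next parametrize the dominant boundary. Let $h$ be the binary entropy function and $g(p)=h(p)+p\ln q$. On $[0,q/(q+1)]$, the function $g$ is strictly concave and increases from $0$ to $L$. For a sum rate $\rho>0$, put $a_m=1$ and define $p_j$ in this interval and $a_j$ by
\begin{equation}
a_{j+1}g(p_j)=\rho,\quad a_j=1-a_{j+1}p_j,\quad 1\le j<m.
\label{rec}
\end{equation}
By concavity, $a_j$ is strictly increasing in $a_{j+1}$ and strictly decreasing in $\rho$. Hence $a_1<\dots<a_m$. Let $C_1=L$ and let $C_m$ be the solution of $a_1L=\rho$. By induction on $m$, (\ref{rec}) is solvable for $\rho\le C_{m-1}$, and $C_m<C_{m-1}$ because $a_1L<a_2L=\rho$ at $\rho=C_{m-1}$. Define
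\[
R(\rho)=(a_1L,\ \rho-a_1L),\qquad C_m\le\rho\le C_{m-1}.
\]

Put $p_0=q/(q+1)$. Let $P_j$ assign probability $1-p_j$ to $\N$ and $p_j/q$ to every other symbol. Under the \emph{reference law}, for $j=m-1,\dots,0$ in turn, $X_j$ is drawn from $P_j$ if $X_{j+1}=\N$ and equals $\N$ otherwise. Let
\[
\iota_j=1\{X_{j+1}=\N\}\ln\frac1{P_j(X_j)} .
\]
Every law satisfies $H(Y_{j+1}|X_{j+1})\le\E\iota_j$. The reference law gives equality, with $\E\iota_0=a_1L$ and $\E\iota_j=\rho$ for $j\ge1$.

With $\chi_j=1\{X_j\ne\N\}$ and
\[
\alpha_j=\ln\frac1{1-p_j},\qquad \gamma_j=\ln\frac{q(1-p_j)}{p_j},
\]
we have $\iota_j=(1-\chi_{j+1})(\alpha_j+\gamma_j\chi_j)$. Here $\gamma_0=0$ and the other $\gamma_j$ are positive, except that $\gamma_1=0$ at $\rho=C_{m-1}$. Choose weights $\lambda_0,\dots,\lambda_{m-1}$ with sum one and $\lambda_{j-1}\alpha_{j-1}=\lambda_j\gamma_j$. They are positive, except that $\lambda_0=0$ at $\rho=C_{m-1}$. The terms linear in the $\chi_j$ cancel, so that
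\begin{equation}
\sum_j\lambda_j\iota_j\le F:=\sum_j\lambda_j\alpha_j ,
\label{dual}
\end{equation}
with equality unless two adjacent relays transmit. Thus $R(\rho)$ lies in $\set C$ and on its supporting line
\begin{equation}
\lambda_0R_0+(1-\lambda_0)(R_0+R_1)=F.
\label{line}
\end{equation}
The dominant boundary therefore consists of the curve $R(\rho)$, which starts at $(C_m,0)$, and the segment from $R(C_{m-1})$ to $(0,C_{m-1})$. On the segment we use the parameters of $\rho=C_{m-1}$, and (\ref{line}) still holds.

\section{The Line Has a Single Relay}
We begin with two lemmas that hold for all $m$. The first lets us replace $W_1$ by private randomness.

\begin{lemma}
\label{mac}
Let node $0$ send $n$ independent uniform symbols. Let all relays have $K$ states, and let the functions of relay $1$ be random and independent of $X_0^n$. Suppose that the sink can determine $X_1^n$ after $n'$ slots. Suppose also that $X_1^n$ determines a set of slots, of expected size $\nu$, together with the symbols of node $0$ in these slots. Then
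\[
\frac1{n'}\Big(\nu L,\ H(X_1^n)-\E\sum_{t\le n}\iota_{0t}\Big)\in\set C_K,
\]
provided that the second entry is nonnegative.
\end{lemma}
\begin{IEEEproof}
Let $\Xi$ be the list of functions of relay $1$, which takes finitely many values. Resetting the relays every $n'$ slots yields a memoryless multiple-access channel with inputs $X_0^n,\Xi$ and output $X_1^n$. Any code for it is admissible, because the functions of relay $1$ may depend on $W_1$. By the multiple-access coding theorem~\cite{ct}, the rates $I(X_0^n;X_1^n)$ and $I(\Xi;X_1^n|X_0^n)=H(X_1^n)-I(X_0^n;X_1^n)$ per block are achievable. Finally,
\[
\nu L\le I(X_0^n;X_1^n)\le H(Y_1^n|\Xi)\le\E\sum_t\iota_{0t}.
\]
\end{IEEEproof}

The second lemma localizes the loss. For a window of consecutive slots, let $I_j$ be the sum of $\iota_j$ over the window. Let $\ul X$ and $\ul Y$ be the strings that the last relay sends and receives in it, and let $S$ and $S'$ be that relay's states before and after it. Put $V_0=W_1$, let $V_j$ be constant for $j\ge1$, and define
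\begin{align*}
d&=\E I_{m-2}-H(\ul X,S'|S,V_{m-2}),\\
d'&=\E I_{m-1}-H(\ul X).
\end{align*}
Note that $d'$ is the divergence of the law of $\ul X$ from the i.i.d.\ law $P_{m-1}$.

\begin{lemma}
\label{window}
We have $d,d'\ge0$. Let $R$ be on the dominant boundary, $\lambda_{m-2}>0$, $\epsilon>\Delta_K(R)$ and $T\ge1$. Then some code with $K$-state relays has a window of length $T$ with
\[
d+d'\le 3\epsilon T/\min\{\lambda_{m-2},\lambda_{m-1}\}.
\]
\end{lemma}
\begin{IEEEproof}
Given $V_j$, the symbol $X_{j+1,t}$ is a function of $Y_{j+1}^{t-1}$, and $X_{m-1}^n$ is a function of $Y_{j+1}^n$. The chain rule gives
\[
G_j:=\E\sum_{t\le n}\iota_{jt}-H(X_{m-1}^n|V_j)\ge0.
\]
The same argument within a window gives $d,d'\ge0$. For reliable codes with rates within $\epsilon$ of $R$, Fano's inequality, (\ref{dual}) and (\ref{line}) imply $\sum_j\lambda_jG_j\le2\epsilon n+o(n)$.

Split the $n$ slots into windows of length $T$ and one shorter window. By the chain rule, the values of $d$ sum to at most $G_{m-2}$ and those of $d'$ sum to at most $G_{m-1}$. Averaging over the full windows proves the claim for large $n$.
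\end{IEEEproof}

\begin{theorem}
\label{one}
Let $m=2$, let $R$ be a fixed point of the dominant boundary, and put $a=R_0/L$.
\begin{itemize}
\item[(a)] If $R_0+R_1=L$, then $\Delta_K(R)=0$ for all $K\ge q+1$.
\item[(b)] If $C_2<R_0+R_1<L$, then $\Delta_K(R)=K^{-\theta+o(1)}$ as $K\to\infty$, where $\theta$ is the positive root of
\begin{equation}
a^{1+\theta}(q+1)^\theta+(1-a)^{1+\theta}q^{-\theta}=1.
\label{theta}
\end{equation}
\item[(c)] If $R=(C_2,0)$, then, as $K\to\infty$,
\begin{gather*}
\Delta_K(R)=\frac{\kappa}{\ln^2K}+O\Big(\frac{\ln\ln K}{\ln^3K}\Big),\\
\kappa=\frac{\pi^2}{2}(1-a)\ln(q+1)\ln\frac q{1-a}.
\end{gather*}
\end{itemize}
\end{theorem}

In the proof, we write $P=P_1$, also for its product law, and $\gamma=\gamma_1$. Let $w(\N)=q+1$ and $w(x)=1$ for $x\in\set Q$. This is the number of symbols that the relay can receive while sending $x$. The step of the backlog is
\[
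z(x)=\ln\big(w(x)P(x)\big)=\iota_0-\iota_1 ,
\]
and $Z$ denotes the sum of $z$ over a string. Under $P$ we have $\E z=-R_1$. Equation (\ref{theta}) reads $\E e^{\theta z}=1$. In case (b) it has a unique positive root, since $\E z<0<z(\N)$.

\subsection{Achievability of (a) and (b)}
For (a), the relay repeats each symbol that it hears in the next slot. In the first slot, and after each transmission, it sends a private uniform symbol of $\set X$. This takes $q+1$ states and makes $X_1^n$ uniform. Lemma~\ref{mac} yields $R(L)$ as $n\to\infty$, and time-sharing with $(0,L)$ yields the segment.

For (b), fix $0<\vartheta<\theta$, so that $\beta=\E e^{\vartheta z}<1$. Put $s=\vartheta L$ and $p_*=\min_xP(x)$. Choose an integer $l\ge2e^\gamma$ with $2a^le^s\le1/2$, and then an integer $k$ with
\begin{equation}
2e^{sl}p_*^{-\vartheta}\beta^{kL/\ln(1/p_*)}\le1/2.
\label{k}
\end{equation}

\textit{Coding:} The relay appends each heard symbol to a queue of capacity $G$, and drops it if the queue is full. It works in cycles. At the start of a cycle, it removes the oldest $k$ symbols. If there are fewer than $k$, it uses $k$ private uniform symbols instead. These symbols form a number $v\in\{0,\dots,M-1\}$, where $M=(q+1)^k$. Given the past output, $v$ is uniform, because queued symbols have not yet affected the output. The number $v$ is sent in two stages.

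\begin{itemize}
\item \textit{First stage.} Consider the words of $P$-probability at most $1/M$ that have no proper prefix with this property. They form a finite complete prefix-free set. Partition $[0,1)$ into intervals whose lengths are their probabilities. The relay draws a uniform point of $[v/M,(v+1)/M)$ and sends the word whose interval contains it. This word has law $P$ and leaves at most two candidates for $v$. If only one is left, the cycle ends.
\item \textit{Second stage.} This stage consists of rounds. In a round, each candidate has a budget equal to its posterior probability. Go through $\set X^l$ in order of decreasing number of idle symbols. Assign each word to a candidate whose remaining budget covers the word's probability, and deduct that probability. Skip the word if there is no such candidate.

The relay sends each word assigned to $v$ with probability $P(\text{word})$ divided by the posterior of $v$. With the remaining probability it sends a skipped word, chosen proportionally to $P$. The word sent again has law $P$. An assigned word identifies $v$ and ends the cycle. After a skipped word, a new round starts, with a posterior that does not depend on which skipped word was sent. After $\lceil b^2\rceil$ rounds the cycle is abandoned.
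\end{itemize}
By construction, the output of the relay is exactly i.i.d.\ with law $P$.

\textit{Achievable rates:} The remaining budgets always sum to the probability of the words not yet assigned. A word is skipped only if this sum is less than twice its probability. Hence the skipped words have total probability at most $2a^l$. A word with $j\ge2$ idle symbols is followed by at least $l$ words with $j-1$ idle symbols, each $e^{-\gamma}$ times as likely, so it is not skipped.

Writing $\ell$ for a number of idle symbols, we conclude that the skipped words of a round contribute at most $2a^le^s\le1/2$ to $\E e^{s\ell}$. Summing a geometric series gives $\E e^{s\ell}\le2e^{sl}$ for the second stage, whatever the first word was.

The first word has probability above $p_*/M$, so it satisfies $\ell L\le Z+kL+\ln(1/p_*)$. Its length is at least $kL/\ln(1/p_*)$. Moreover, $\E[e^{\vartheta Z}\beta^{-\mathrm{length}}]=1$, because $Pe^{\vartheta z}/\beta$ is a probability distribution and the set of words is complete. By (\ref{k}), the number $\ell_i$ of symbols heard in cycle $i$ thus satisfies
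\[
\E e^{s(\ell_i-k)}\le1/2 .
\]

Let $J_i$ be the queue length before cycle $i$. It is independent of $\ell_i$. Put $J_i^+=J_i-k1\{J_i\ge k\}+\ell_i$, so that $J_{i+1}=\min\{G,J_i^+\}$. Then
\[
\E e^{sJ_i^+}\le\tfrac12\E e^{sJ_i}+\tfrac12e^{2sk},
\]
and by induction $\E e^{sJ_i^+}\le e^{2sk}$. The expected number of symbols dropped in a cycle is therefore $\E(J_i^+-G)_+=O(e^{-sG})$. A cycle is abandoned with probability at most $2^{-b^2}$.

The sink can tell from the output which slots' symbols are served in each cycle. At most $n$ cycles start in $n$ slots, and at most $G+k$ symbols are left over at the end. Lemma~\ref{mac} with $n\to\infty$ gives $\Delta_K=O(e^{-sG}+2^{-b^2})$.

The relay stores the queue, $v$, the first word, the current word, its position in that word, and the round number. This takes $O(b^2e^{GL})$ states. We may thus choose $e^{GL}$ of order $K/b^2$, which gives $\Delta_K=O((b^2/K)^\vartheta)$ for every $\vartheta<\theta$.

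\subsection{Converse of (b)}
The tilted law $Pe^{\theta z}$ gives $z$ a positive mean $\mu$. Let $T=\lceil(b+b^{2/3})/\mu\rceil$ and $\set E=\{\ul x\in\set X^T:Z\ge\ln4K\}$. For large $K$, Chebyshev's inequality shows that $\ln 4K\le Z\le b+2b^{2/3}$ has tilted probability at least $1/2$. Hence
\begin{equation}
P(\set E)\ge\tfrac12e^{-\theta(b+2b^{2/3})}.
\label{cramer}
\end{equation}

Take $\epsilon>\Delta_K$ and a window from Lemma~\ref{window}. Let $V=(S,W_1)$ and let $Q$ be the law of $(V,\ul X,S')$. On the support of $Q$, define
\[
\hat Q(v,\ul x,s')=Q(v)e^{-I_0(\ul x)}.
\]
Given $v$, every reachable pair $(\ul x,s')$ would have probability at least $e^{-I_0(\ul x)}$ if node $0$ sent uniform symbols. So $\hat Q$ has total mass at most one. Further, $d=D(Q\|\hat Q)$. Since $e^{-I_0}=P(\ul x)e^{-Z}$ and $s'$ takes at most $K$ values, we have $\hat Q(\set E)\le P(\set E)/4$.

If $Q'$ has mass at most one, the inequality $\ln u\ge2(1-u^{-1/2})$ gives
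\begin{align*}
D(Q\|Q')&\ge\sum\big(\sqrt Q-\sqrt{Q'}\big)^2\\
&\ge\big(\sqrt{Q(\set E)}-\sqrt{Q'(\set E)}\big)^2 .
\end{align*}
Applying this to both $d$ and $d'$ yields $\frac12\sqrt{P(\set E)}\le\sqrt d+\sqrt{d'}$. Thus $P(\set E)=O(\epsilon T)$, and (\ref{cramer}) gives $\Delta_K\ge K^{-\theta-o(1)}$.

\subsection{Achievability of (c)}
Write $C=C_2=aL$. Now $\E z=0$, and the variance of $z$ is $\sigma^2=a(1-a)(L+\gamma)^2$. Since (\ref{dual}) holds with equality and $F=C$,
\begin{equation}
w=e^{C+\lambda_1z},\qquad P=e^{-C+\lambda_0z}.
\label{wp}
\end{equation}
We have $\lambda_1=L/(L+\gamma)$, and $\E z=0$ means $a(L+\gamma)=\ln(q/(1-a))$. Hence $\kappa=\lambda_1\pi^2\sigma^2/2$.

\begin{lemma}
\label{eig}
For small $\omega>0$ and $0\le\delta\le\sigma^2\omega^2$, there are $\tau=O(\omega^2)$ and $\eta=\sigma^2\omega^2/2+O(\omega^4)$ such that $\phi(y)=e^{\tau y}\sin\omega(y-y_0)$ satisfies
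\[
\E\phi(y+z+\delta)=e^{-\eta}\phi(y)\quad\text{for all real }y,y_0.
\]
\end{lemma}
\begin{IEEEproof}
The expression $\omega^{-1}\E[e^{\tau(z+\delta)}\sin\omega(z+\delta)]$ extends to a smooth function of $(\tau,\omega,\delta)$ that is even in $\omega$. At the origin it vanishes and has $\tau$-derivative $\sigma^2$. The implicit function theorem gives a zero $\tau=O(\delta+\omega^2)$. For this $\tau$, the number $\E e^{(\tau+\mathrm i\omega)(z+\delta)}$ is real, and expanding its real part gives $1-\sigma^2\omega^2/2+O(\omega^4)$.
\end{IEEEproof}

Let $K$ be large, $A=5\ln b$ and $\set J=(A,b-A)$. Apply Lemma~\ref{eig} with $\omega=\pi/b$, $y_0=0$ and $\delta=\sigma^2\omega^2/2-\omega^3$. Put $M(y)=\lceil e^y\phi(y)\rceil$ on $\set J$ and $M(y)=0$ elsewhere. For $y\in\set J$, the points $y_x=y+z(x)+\delta$ satisfy $\phi(y_x)>0$, and so
\begin{equation}
\sum_x\Big\lceil\frac{M(y_x)}{w(x)}\Big\rceil\le e^{\delta-\eta}e^y\phi(y)+2(q+1)\le M(y).
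\label{split}
\end{equation}
The last step uses $1-e^{\delta-\eta}\ge\omega^3/2$ and $e^y\phi(y)\ge b^4$.

\textit{Coding:} The state is a pair $(y,r)$ with $y\in\set J$ and $1\le r\le M(y)$. Initially $y=b/2$. By (\ref{split}), we can reserve $\lceil M(y_x)/w(x)\rceil$ values of $r$ for sending $x$. After sending $x$, the relay replaces $y$ by $y_x$. It computes the new $r$ from the old one and the received symbol by a map \emph{onto} $\{1,\dots,M(y_x)\}$. Unreserved values lead to an absorbing state.

At a given time, $y$ is determined by the number of idle slots so far and takes $O(b)$ values in $\set J$. Hence $O(be^{b-A})\le K$ states suffice.

\textit{Achievable rates:} Let $\set A$ be the set of strings of length $n$ along which $y$ stays in $\set J$. Tracing the surjections backwards shows that each of them is sent for some input and some initial $r$. One initial value serves at least $|\set A|/K$ of these strings, and they form a zero-error code.

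Apply Lemma~\ref{eig} again, with the same $\delta$, frequency $\pi/(b-2A)$ and $y_0=A$. Call the results $\tilde\phi$ and $\tilde\eta$. The function $\tilde\phi$ is positive on $\set J$ and nonpositive within one step outside it. Hence, for $y\in\set J$,
\[
\sum_{x:\,y_x\in\set J}P(x)\tilde\phi(y_x)\ge e^{-\tilde\eta}\tilde\phi(y).
\]
Iterating gives $P(\set A)\ge e^{-n\tilde\eta}\tilde\phi(b/2)/\sup_{\set J}\tilde\phi$. By (\ref{wp}), each string in $\set A$ has probability at most $e^{-nC+\lambda_0(b-n\delta)}$. As $n\to\infty$, we obtain the rate
\[
C+\lambda_0\delta-\tilde\eta=C-\kappa/b^2+O(b^{-3}\ln b).
\]

\subsection{Converse of (c)}
Fix the value of $W_1$ with the smallest error probability. It suffices to bound the number of strings that the resulting deterministic relay can send.

Keep $A=5\ln b$. Apply Lemma~\ref{eig} with $\omega=\pi/(b+4A)$, $y_0=-2A$ and $\delta=\sigma^2\omega^2/2$. For $1\le M\le K$, define the potential
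\[
\Phi(M,y)=Me^{-\lambda_1y}+e^{\lambda_0y}\phi(y).
\]
On $[-3A/2,\,b+3A/2]$ we have $1/b\le\phi\le2$ and $\phi'/\phi=o(1)$. On this interval, for large $K$, the derivative
\[
\partial_y\Phi=e^{\lambda_0y}\big(\lambda_0\phi+\phi'-\lambda_1Me^{-y}\big)
\]
is therefore negative for $y\le-A$ and positive for $y\ge b+A$. So projecting $y$ onto $[-A,b+A]$ does not increase $\Phi$.

For each string $u$ that the relay can send, let $M_u$ be the number of states in which it can be afterwards. Then $1\le M_u\le K$. If $n_x$ of these states send $x$ next, then $\sum_xn_x=M_u$ and $M_{ux}\le w(x)n_x$. Put $y_\emptyset=0$, and let $y_{ux}$ be the projection of $y_u+z(x)+\delta$ onto $[-A,b+A]$. Summing over the possible continuations, we obtain from (\ref{wp}) and Lemma~\ref{eig}
\begin{align*}
&\sum_x\Phi(M_{ux},y_{ux})\\
&\quad\le e^{C-\lambda_1\delta}M_ue^{-\lambda_1y_u}+e^{C+\lambda_0\delta-\eta}e^{\lambda_0y_u}\phi(y_u)\\
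&\quad\le e^{C-\lambda_1\delta+O(\omega^4)}\,\Phi(M_u,y_u).
\end{align*}
For fixed $K$, the potential is bounded away from zero. The number of strings thus grows at rate at most
\[
C-\lambda_1\delta+O(\omega^4)=C-\kappa/b^2+O(b^{-3}\ln b).
\]
This completes the proof of Theorem~\ref{one}.\qed

\begin{remark}
As $\epsilon\to0$, the memory $\ln K$ needed for a loss of at most $\epsilon$ is asymptotic to $\theta^{-1}\ln(1/\epsilon)$ in case (b) and to $\sqrt{\kappa/\epsilon}$ in case (c). In neither case does any finite memory reach the boundary.
\end{remark}

\begin{example}
Take $\set X=\{0,1,\N\}$ as in~\cite[Ex.~1]{lkh}, and measure rates in bits. Three states achieve the segment from $(0,1.585)$ to $(0.528,1.057)$. At $(0.792,0.708)$ the relay listens half of the time, and (\ref{theta}) becomes $(3/2)^\theta+(1/4)^\theta=2$, so that $\theta\approx1.56$. At $(1.139,0)$ we have $a\approx0.7185$, and the loss is asymptotically about $8.98/(\log_2K)^2$ bits per use.
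\end{example}

\section{The Line Has Several Relays}
\begin{theorem}
\label{many}
Let $m\ge3$ and let $R$ be a point of the dominant boundary. There are constants $c,c'>0$, depending on $q$, $m$ and $R$, such that for all sufficiently large $K$
\[
\frac{c}{\ln^2K}\le\Delta_K(R)\le\frac{c'}{\ln^2K}.
\]
\end{theorem}

\begin{remark}
The point $R=(C_m,0)$ corresponds to the single-source cascade of~\cite{lhk}. The proof of the lower bound uses only the memory limit of the last relay, so that bound also holds when all other relays are unrestricted.
\end{remark}

\section{Proof of Theorem~\ref{many}}
\subsection{Achievability}
We treat the points $R=R(\rho)$. The segment then follows by time-sharing, because $(0,C_{m-1})$ is the single-source point of the line that starts at node $1$. Let $B$ be large and $n=\lceil B^3\rceil$. We construct a scheme with $e^{O(B)}$ states and loss $O(B^{-2})$. Taking $B$ to be a small multiple of $b$ proves the upper bound.

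Put $i=0$ if $R_1=0$ and $i=1$ otherwise. In both cases, the reference law has $\E\iota_j=\rho$ for all $j\ge i$. A \emph{trajectory} is a sequence of $n$ values of $(X_i,\dots,X_{m-1})$, each possible under the reference law. It determines the sums
\[
Z_{jt}=\sum_{u\le t}(\iota_{ju}-\E\iota_j),\qquad 0\le j<m,
\]
since $\iota_0$ depends only on $X_1$. Call it \emph{good} if $|Z_{jt}|\le B$ for all $j$ and $t$. At a given time, the vector $Z_t=(Z_{jt})_j$ is determined by the transmission counts of the relays, so it takes $n^{O(1)}$ values.

Under the i.i.d.\ reference law, $Z_t$ is a centered walk with bounded steps. Its covariance is nondegenerate on the span of its steps. Start it at any point of this span within distance $B/2$ of the origin. By Donsker's theorem, with probability bounded away from zero it stays within distance $B$ of the origin for $\lceil B^2\rceil$ steps and ends within distance $B/2$. Hence a trajectory is good with probability at least $e^{-O(B)}$.

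\textit{Coding at the relays $j>i$:} Each slot has two half-steps. After half-step $k\le2n$, relay $j$ holds a register $(y,r)$ with
\[
0\le r<M_k(y):=\lceil e^{3B+y+k/n}\rceil,
\]
initially $(0,0)$. For each $M$ and $P$, fix a partition of $\{0,\dots,M-1\}$ into intervals $\set I_x(M,P)$ whose sizes are within one of $MP(x)$. For each $j$, $t$ and $M$, draw an independent uniform dither modulo $M$. In slot $t$, relay $j$ acts as follows.
\begin{itemize}
\item \textit{Half-step $k=2t-1$.} If node $j+1$ transmits in this slot, then $X_j=\N$. Otherwise, add the dither to $r$ modulo $M=M_{k-1}(y)$, and send the symbol $x$ with $r\in\set I_x(M,P_j)$. Replace $r$ by its position in this interval, and $y$ by $y+\ln P_j(x)$.
\item \textit{Half-step $k=2t$.} If $X_j=\N$ and the relay hears $x$, replace $y$ by $y'=y-\ln P_{j-1}(x)$. Replace $r$ by the element in position $r$ of $\set I_x(M_k(y'),P_{j-1})$.
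\end{itemize}
In the remaining cases the register is unchanged.

After slot $t$ we have $y=Z_{j-1,t}-Z_{jt}$. On a good trajectory, all ranges therefore lie between $e^{B-O(1)}$ and $e^{5B+O(1)}$. The factor $e^{1/n}$ gained in each half-step then increases a range by more than two. This absorbs the rounding, so both operations are well defined. Once a trajectory violates the bound, the relays may behave arbitrarily.

Every node $j\ge i$ also keeps copies of the registers of all later relays. It can update them from its own symbols, and so it knows $X_{j+1,t}$ in advance. This takes $e^{O(B)}$ states.

\textit{Decoding:} After slot $n$, relay $i+1$ sends all its registers to the sink, one symbol in every other slot, and the later relays repeat them. This takes $O(B)$ slots. The sink then works backwards in time. Suppose it knows the registers after slot $t$, as well as $X_{jt}$ and $X_{j+1,t}$. If $X_{jt}=\N$, it undoes the second half-step of relay $j$, and the interval containing $r$ reveals $X_{j-1,t}$. Otherwise $X_{j-1,t}=\N$. It then undoes the first half-step. Doing so for $j=m-1,\dots,i+1$ and $t=n,\dots,1$ recovers every good trajectory.

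\textit{Choice of the dithers:} Let $\tilde P$ be the law of $X_i^n$ when node $i$ draws from $P_i$ whenever node $i+1$ listens, and is idle otherwise. Averaged over the dithers, each first half-step in which relay $j$ chooses a symbol produces $x$ with conditional probability at least $(1-1/n)P_j(x)$. So each good trajectory has at least $(1-1/n)^{mn}\ge4^{-m}$ times its reference probability.

We can therefore fix the dithers so that the set $\set G$ of strings $x_i^n$ that yield good trajectories satisfies
\begin{equation}
\tilde P(\set G)\ge e^{-c_1B}
\label{good}
\end{equation}
for a constant $c_1$. Every prefix of a string in $\set G$ satisfies
\begin{equation}
\tilde P(x_i^t)=e^{-t\rho-Z_{it}}.
\label{prefix}
\end{equation}
If $i=0$, node $0$ uses $\set G$ as its codebook. It has at least $e^{n\rho-(c_1+1)B}$ words, which are delivered in $n+O(B)$ slots. The loss is $O(B^{-2})$.

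\textit{Coding at relay $1$ when $R_1>0$:} Node $0$ sends uniform symbols, and relay $1$ generates the law $Q=\tilde P(\cdot|\set G)$ as follows. Divide time into frames of length $T=\lceil(c_1+6)B/R_1\rceil$, the last one possibly shorter. At the start of a frame, the $\ell$ symbols heard in the previous frame form a number $v\in\{0,\dots,M-1\}$, where $M=(q+1)^\ell$. This number is uniform given the past output.

Partition $[0,1)$ into intervals of lengths $Q(\text{word}|\text{past})$, one for each word that fills the frame. The relay draws a uniform point of $[v/M,(v+1)/M)$ and sends the corresponding word. Its output then has law $Q$. The conditional law depends on the past only through $t$, $Z_t$ and the registers. Storing these, the word and the heard symbols takes $e^{O(B)}$ states.

\textit{Achievable rates:} Consider a full frame that starts after slot $t$. Except with probability $e^{-B}$, we have $Q(X_1^t)\ge e^{-B}\tilde P(X_1^t)$. In that case (\ref{good}), (\ref{prefix}) and $M\le e^{TR_0+2B}$ give, for every word,
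\[
M\,Q(\text{word}|\text{past})\le e^{(c_1+5)B-TR_1}\le e^{-B}.
\]
At most $M$ words are compatible with more than one value of $v$. Hence the output identifies $v$ except with probability $2e^{-B}$. Discounting the last two frames, we get $\nu L\ge nR_0-O(B)$.

Moreover, $H(X_1^n)\ge n\rho-(c_1+1)B$ and $\sum_t\iota_{0t}\le nR_0+B$. Lemma~\ref{mac} with $n'=n+O(B)$ gives a loss of $O(B^{-2})$.

\subsection{Converse}
We show that, near capacity, the information leaving the last relay fluctuates more than the information entering it. Write $p,\gamma$ for $p_{m-1},\gamma_{m-1}$ and $\bar p,\bar\gamma$ for $p_{m-2},\gamma_{m-2}$. By (\ref{rec}), $g(p)=\rho=(1-p)g(\bar p)$. Hence $p<\bar p$ and $0\le\bar\gamma<\gamma$.

Put $\Gamma=\gamma+g(\bar p)$. Since $\bar\gamma$ is the slope of $g$ at $\bar p$, concavity gives
\[
\bar\gamma(\bar p-p)\le g(\bar p)-g(p)=p\,g(\bar p),
\]
and so $\bar\gamma\bar p<\Gamma p$. Also $\bar\gamma(1-\bar p)<\Gamma(1-p)$. Multiplying these yields
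\begin{equation}
\sigma_{\rm in}^2:=\bar\gamma^2\bar p(1-\bar p)<\Gamma^2p(1-p)=:\sigma_{\rm out}^2.
\label{var}
\end{equation}

Suppose that $b^2\Delta_K\to0$ along a sequence $K\to\infty$. Choose $\epsilon>\Delta_K$ and $T$ such that $T/b^2\to\infty$ and $\epsilon T\to0$. Lemma~\ref{window} provides windows with $d+d'\to0$. Let $\ell$ be the number of idle symbols in $\ul X$, and put
\[
U=\frac{\Gamma\,((1-p)T-\ell)}{\sqrt T},\qquad
\bar U=\frac{I_{m-2}-\ell g(\bar p)}{\sqrt T}.
\]
Since $I_{m-1}=T\rho+\gamma((1-p)T-\ell)$, we have
\[
I_{m-1}-I_{m-2}=\sqrt T\,(U-\bar U).
\]
We make three observations.
\begin{itemize}
\item[(i)] By Pinsker's inequality and $d'\to0$, the law of $\ul X$ is within total variation $o(1)$ of the i.i.d.\ law $P_{m-1}$. So $U$ converges in law to a centered Gaussian of variance $\sigma_{\rm out}^2$.

\item[(ii)] Let $\hat P$ be the law of $(S,\ul Y)$ when $S$ keeps its law but node $m-2$ sends i.i.d.\ symbols from $P_{m-2}$. Then $\hat P(\ul y|s)=e^{-I_{m-2}}$ for every possible pair $(s,\ul y)$. The last relay has no message, so $(\ul X,S')$ is a function of $(S,\ul Y)$. The divergence of the true law from $\hat P$ is therefore
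\[
\E I_{m-2}-H(\ul Y|S)\le d .
\]
Under $\hat P$, the variable $\sqrt T\,\bar U$ is a sum of $T$ martingale differences, each of variance at most $\sigma_{\rm in}^2$. By Pinsker's inequality, $\bar U$ is thus tight under the true law, and each of its limit laws has mean zero and variance at most $\sigma_{\rm in}^2$.

\item[(iii)] Consider the strings $\ul x$ that are produced by some pair $(s,\ul y)$ with $I_{m-1}-I_{m-2}>2b$. Under the i.i.d.\ law $P_{m-1}$, their total probability is at most
\[
e^{-2b}\sum_{s,\ul y}\hat P(\ul y|s)\le1/K.
\]
By (i), $\Pr\{U-\bar U>2b/\sqrt T\}\to0$.
\end{itemize}
Pass to a subsequence along which $(U,\bar U)$ converges in law. By (iii) and $b/\sqrt T\to0$, the limit satisfies $U\le\bar U$ almost surely. Both limits have mean zero, so they are equal almost surely. This gives $\sigma_{\rm out}^2\le\sigma_{\rm in}^2$, which contradicts (\ref{var}). Hence $\liminf_{K\to\infty}b^2\Delta_K>0$.\qed

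\section{Discussion}
Theorem~\ref{many} gives the order of the loss but not its constant. With several relays, a code can correlate the fluctuations of different backlogs, and the one-dimensional potential used for Theorem~\ref{one} does not capture this freedom. Our bounds are also not uniform in $m$ or $R$. It would be interesting to see how they connect to the infinite cascade, where one symbol of memory suffices~\cite{kl}, and how case (b) of Theorem~\ref{one} turns into case (c) when $R_1$ vanishes as $K$ grows. Finally, we have placed the second source at the first relay only. The converse of Theorem~\ref{many} uses the fact that the last relay has no message, so a different argument is needed for the second network of~\cite{lkh}, in which the last relay is a source.

\begin{thebibliography}{14}
\bibitem{kra} G. Kramer, ``Models and theory for relay channels with receive constraints,'' in \emph{Proc. 42nd Allerton Conf.}, 2004.
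\bibitem{lhk} T. Lutz, C. Hausl, and R. K\"otter, ``Bits through deterministic relay cascades with half-duplex constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~1, 2012. arXiv:0906.1599.
\bibitem{lkh} T. Lutz, G. Kramer, and C. Hausl, ``Capacity for half-duplex line networks with two sources,'' in \emph{Proc. IEEE ISIT}, 2010, pp.~2393--2397. arXiv:1006.0871.
\bibitem{kl} F. R. Kschischang and T. Lutz, ``A constrained coding approach to error-free half-duplex relay networks,'' arXiv:1112.2892.
\bibitem{pfs} P. Pakzad, C. Fragouli, and A. Shokrollahi, ``Coding schemes for line networks,'' arXiv:cs/0508124.
\bibitem{nft} U. Niesen, C. Fragouli, and D. Tuninetti, ``On the capacity of line networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{vtf} B. N. Vellambi, N. Torabkhani, and F. Fekri, ``Throughput and latency in finite-buffer line networks,'' arXiv:1012.2628.
\bibitem{chien} T. M. Chien, ``Upper bound on the efficiency of dc-constrained codes,'' \emph{Bell Syst. Tech. J.}, vol.~49, 1970.
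\bibitem{bd} \'E. Brunet and B. Derrida, ``Shift in the velocity of a front due to a cutoff,'' \emph{Phys. Rev. E}, vol.~56, 1997.
\bibitem{jel} F. Jelinek, ``Buffer overflow in variable length coding of fixed rate sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, 1968.
\bibitem{hh} M. Hoshi and T. S. Han, ``Interval algorithm for homophonic coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
\bibitem{ach} R. Adler, D. Coppersmith, and M. Hassner, ``Algorithms for sliding block codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, 1983.
\bibitem{duda} J. Duda, ``Asymmetric numeral systems,'' arXiv:0902.0271.
\bibitem{ct} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006, Sec.~15.3.
\end{thebibliography}
\end{document}
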